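\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newenvironment{proof}{\noindent\textbf{Proof}.}{\hspace{\fill}$\Box$\medskip}
\newcommand{\cH}{\mathcal H}
\newcommand{\av}[2]{\langle #1\rangle_{#2}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\step}[2]{\medskip\noindent\textbf{Step #1.} \textit{#2}}
\numberwithin{equation}{section}

\begin{document}

\title{Multipliers and second-order necessary conditions at folds of a mixed constraint in semilinear parabolic optimal control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.} {\small We study a semilinear parabolic control problem with one mixed constraint $g(x,t,y,u)\le0$ whose derivative $g_u$ may vanish on the active set. If $g_{uu}$ is uniformly negative wherever $g$ and $g_u$ are both small, then a local solution has normal, bounded multipliers. At convex folds, such as those of $y^2+u^2\le1$, we obtain normal multipliers in $L^p$ for some $p>1$ and a H\"older continuous adjoint state. For this we assume that the fold is a barrier for the state equation, that it is met only away from the parabolic boundary, and that the data satisfy local regularity and compatibility conditions. In both cases second-order necessary conditions hold with these multipliers, and no Slater or Robinson condition is assumed. Examples show that neither strict concavity nor the barrier condition can be omitted, and that $p$ cannot be fixed in advance.}

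\section{Introduction}

Let $\Omega\subset\mathbb R^N$, $N\ge1$, be a bounded Lipschitz domain, let $Q=\Omega\times(0,T)$ and let $y_0\in L^\infty(\Omega)$. We look for a control $u\in L^\infty(Q)$ and a state $y$ solving
\begin{align}
&J(y,u):=\int_Q L(x,t,y,u)\,dxdt\to\inf \label{P1}\\
&\text{subject to}\notag\\
&y_t+Ay+f(y)=u\quad\text{in }Q,\label{P2}\\
&y=0\quad\text{on }\partial\Omega\times(0,T),\qquad y(\cdot,0)=y_0,\label{P3}\\
&g(x,t,y(x,t),u(x,t))\le0\quad\text{a.e. in }Q,\label{P4}
\end{align}
where $Ay=-\sum_{i,j}D_j(a_{ij}(x)D_iy)$.

Since \eqref{P4} is an inequality in $L^\infty(Q)$, its multiplier is at first only a finitely additive measure; see \cite{AR,CRZ}. Conditions which turn it into a function were found by Bergounioux and Tr\"oltzsch \cite{BT}, R\"osch and Tr\"oltzsch \cite{RT}, and Casas and Tr\"oltzsch \cite{CT}. The work closest to ours is that of Khanh and Kien \cite[Theorem 3.1]{KK}. For $N=2,3$ they obtain a bounded multiplier and first- and second-order necessary conditions at a local solution $(\bar y,\bar u)$ of \eqref{P1}--\eqref{P4}, provided that
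\begin{equation}\label{reg}
1/g_u(\cdot,\cdot,\bar y,\bar u)\in L^\infty(Q).
\end{equation}
A box constraint is added in \cite{KK2}. The recent paper \cite{K} treats an infinite horizon and keeps \eqref{reg}.

Condition \eqref{reg} rules out \emph{phase points}, at which $g=g_u=0$. Every nonempty compact constraint set $\{g(y,u)\le0\}$ has such points, at its extreme values of $y$. For ordinary differential equations they are covered by the theory of Dubovitskii and Milyutin, presented by Dmitruk and Osmolovskii in \cite{DO}. There the adjoint equation contains a measure and the cost multiplier may be zero. Becerril and Cortez \cite{BC} give first-order criteria for normality and for the absence of a purely finitely additive part, with emphasis on a loss of regularity at an endpoint. We do not know of corresponding results for \eqref{P1}--\eqref{P4}.

In this paper we extend \cite[Theorem 3.1]{KK} to solutions that meet \emph{folds}, by which we mean phase points with $g_{uu}\ne0$. They may be met on a set of positive measure. Concave folds ($g_{uu}$ uniformly negative) need no further hypothesis: a bounded multiplier exists even where $g_y=0$ and the Robinson condition fails. At a convex fold $(y,u)=(\psi(x,t),\eta(x,t))$ with $g_y>0$, our main hypothesis is the barrier condition
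$$
\psi_t+A\psi+f(\psi)\ge\eta,
$$
and the inequality is reversed if $g_y<0$. We also require convexity of $g$ in $u$ between the fold and the solution, that the contact set $\{\bar y=\psi\}$ avoid the parabolic boundary, and some regularity and compatibility of the data near that set. The multiplier then lies in $L^p$ for some $p>1$, and the adjoint state is H\"older continuous. In both cases we prove a second-order necessary condition. Its multiplier may depend on the direction if concave folds are present, and it is unique otherwise.

The two kinds of folds call for different arguments. Near a concave fold the constraint forbids only a short interval of controls, and chattering in the sense of relaxed controls \cite{Wa} yields an exact $L^1$ penalty. Near a convex fold the gap $w=|\psi-\bar y|$ solves a parabolic equation with a source of size $\sqrt w$. As in the dead-core problems of Alt and Phillips \cite{AP} and Choe and Weiss \cite{CWe}, it vanishes to fourth order on the contact set. Hence $g_u$ vanishes to second order, and a cut-off argument of the kind used for removable singularities \cite{HP} excludes a singular multiplier. The weak Harnack inequality and Gehring's lemma give the remaining regularity. Our separation argument follows the classical second-order scheme (see \cite[Section 3.2]{BS}), with an additional correction of the direction near the contact set. Adjoint equations with related singular potentials occur in Christof's work \cite{Ch} on non-Lipschitz elliptic equations.

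Section 2 contains the parabolic estimates. The main theorem is stated and proved in Section 3. Section 4 treats the H\"older continuity of optimal solutions and gives examples that mark the limits of the results.

\section{Auxiliary results}

\subsection{The state equation and linear estimates}

We write $X=(x,t)$ and use the parabolic distance
$$
d((x,t),(x',t'))=\max\{|x-x'|,|t-t'|^{1/2}\},
$$
whose balls are the cylinders $Q_r(X)$. The mean of $U$ over a set $\Pi$ is $\av{U}{\Pi}$. Suprema and infima of measurable functions are essential ones, integrals without a domain are over $Q$, and $C$ is a positive constant that may change from line to line. The space $W^{2,1}_q$ consists of the functions $z$ with $z,z_t,\nabla z,\nabla^2z\in L^q$. For a compact set $Z\subset\Omega\times(0,T]$ we put
$$
O_r=\{X\in\Omega\times(0,T]: d(X,Z)<r\},
$$
so that $O_r=\emptyset$ if $Z=\emptyset$. The following assumptions hold throughout.

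\medskip
\noindent$(H1)$ The coefficients $a_{ij}=a_{ji}\in L^\infty(\Omega)$ are uniformly elliptic.

\noindent$(H2)$ $f\in C^2(\mathbb R)$, $f(0)=0$, and $f'$ is bounded below.
\medskip

Fix $c\in L^\infty(Q)$ and set
$$
\cH=\partial_t+A,\quad \cH^*=-\partial_t+A,\quad P=\cH+c,\quad P^*=\cH^*+c.
$$
Let $S$ and $S_\lambda$ be the solution operators of $P$ and $P+\lambda$ with zero initial and lateral data. Let $S^*$ be that of $P^*$ with zero terminal and lateral data. We use the following classical facts; see \cite{Ar}, \cite[Chapters III and IV]{LSU}, \cite[Chapters VI and VII]{Li} and \cite{Tr}.

\begin{itemize}
\item[(P1)] $S$ has a kernel $\Gamma$, supported in $\{t>t'\}$, with
$$
0\le\Gamma(x,t;x',t')\le C(t-t')^{-N/2}\exp\Big(-\frac{|x-x'|^2}{C(t-t')}\Big).
$$
The kernel of $S^*$ is its transpose, and that of $S_\lambda$ is $\exp(-\lambda(t-t'))\Gamma$. These operators map $L^{q_1}(Q)$ into $L^{q_2}(Q)$ if $0\le1/q_1-1/q_2<2/(N+2)$. By the maximum principle, $\|\lambda S_\lambda F\|_\infty\le2\|F\|_\infty$ for $\lambda\ge2\|c\|_\infty$.

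\item[(P2)] Bounded weak solutions with bounded right-hand side satisfy local H\"older estimates, up to those parts of the boundary on which their data are H\"older continuous. Where the $a_{ij}$ are Lipschitz, they belong to $W^{2,1}_{q,\rm loc}$ for every $q<\infty$.

\item[(P3)] If $\cH^*U\le\Phi+C_0r^{-2}|U|$ weakly in $Q_{2r}(X)$, with a constant $\Phi\ge0$, then
$$
\sup_{Q_r(X)}U\le C\big(\av{|U|^{1/2}}{Q_{2r}(X)}^2+r^2\Phi\big).
$$

\item[(P4)] (Weak Harnack inequality.) Let $U\ge0$ and $\cH^*U\ge-\Phi$ weakly in $Q_r(X)$. Let $\Pi,\Pi'$ be cylinders with closures in $Q_r(X)$, where $\overline\Pi$ is strictly earlier in time than $\overline{\Pi'}$. Then
$$
\av{U}{\Pi'}\le C\big(\inf_\Pi U+r^2\Phi\big).
$$
The constant is unchanged by translation and parabolic scaling of the three cylinders.
\end{itemize}

For $u\in L^\infty(Q)$, problem \eqref{P2}--\eqref{P3} has a unique bounded weak solution $y_u$, and bounded sets of controls give bounded sets of states (see, e.g., \cite{CWa}). By (P1) and the implicit function theorem, $u\mapsto y_u$ is of class $C^2$ in $L^\infty(Q)$. With $c=f'(y_u)$, its first two derivatives in the direction $v$ are $z=Sv$ and $-S(f''(y_u)z^2)$. If $u_n\to u$ weakly$^*$ in $L^\infty(Q)$, then $y_{u_n}-y_u$ is bounded in a H\"older space by (P2). Compactness and uniqueness then give
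\begin{equation}\label{weakcont}
\|y_{u_n}-y_u\|_\infty\to0.
\end{equation}

For $F\in L^1(Q)$, the solution of $P^*\varphi=F$ with zero terminal and lateral data always means $\varphi=S^*F$. Let $F_n$ be the truncation of $F-c\varphi$ at the levels $\pm n$, and let $\varphi_n$ be the weak solution of
\begin{equation}\label{approx}
\cH^*\varphi_n=F_n
\end{equation}
with zero data. By (P1), $\varphi_n\to\varphi$ in $L^q(Q)$ for $q<1+2/N$.

\begin{lemma}\label{L1} Let $F\in L^1(Q)$ and $\varphi=S^*F$.

\noindent$(a)$ If $\varphi$ is bounded, then $\varphi\in L^2(0,T;H^1_0(\Omega))$.

\noindent$(b)$ Suppose that $|F|\le C_r(1+|\varphi|)$ on $Q\setminus O_r$ for every $r>0$. Then $F$ is bounded and $\varphi$ is H\"older continuous on each $Q\setminus O_r$. The bounds depend on $F$ only through $\|F\|_1$ and the constants $C_r$.

\noindent$(c)$ Let $W\ge0$, with $W,\nabla W$ bounded and $W_t,AW\in L^q(Q)$ for all $q<\infty$. Then
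$$
\int|\varphi|\,PW\le\int F\sgn(\varphi)\,W,\qquad\text{where }\sgn0=0 .
$$
\end{lemma}

\begin{proof} $(a)$ Test \eqref{approx} with the truncation of $\varphi_n$ at a level larger than $\|\varphi\|_\infty$. These truncations are then bounded in $L^2(0,T;H^1_0(\Omega))$, and they converge to $\varphi$.

$(b)$ Write $\varphi=S^*(F1_{Q\setminus O_r})+S^*(F1_{O_r})$. By (P1), the second term is bounded outside $O_{2r}$ by $C\|F\|_1$. Thus $\varphi\in L^{q_1}(Q\setminus O_r)$ implies $\varphi\in L^{q_2}(Q\setminus O_{2r})$, where $1/q_2=\max\{0,1/q_1-1/(N+2)\}$. Starting from $q_1=1$, we reach $L^\infty$ in $N+2$ steps, and $r$ is arbitrary. Now (P2) applies to both terms, since the second solves the homogeneous equation away from $O_r$.

$(c)$ This is a form of Kato's inequality. Put $B(a)=\sqrt{a^2+\delta^2}-\delta$ and test \eqref{approx} with $B'(\varphi_n)W$. Dropping nonnegative terms gives $\int B(\varphi_n)\cH W\le\int F_nB'(\varphi_n)W$. Let $n\to\infty$ and then $\delta\to0$.
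\end{proof}

\subsection{A forward equation with a square-root source}

Let $O$ be relatively open in $\Omega\times(0,T]$, and let the $a_{ij}$ be Lipschitz on $O$. Let $w\ge0$ be bounded and belong to $W^{2,1}_{q,\rm loc}(O)$ for all $q<\infty$. We assume that $Z=\{X\in O:w(X)=0\}$ is nonempty and compact and that, almost everywhere in $O$,
\begin{equation}\label{weq}
\cH w=h-\xi,\qquad|\xi|\le C_0\sqrt w,\qquad 0\le h(Y)\le C_0\big(h(X)+d(X,Y)^2\big).
\end{equation}
Choose $r_0>0$ such that $\{t\le T,\ d(\cdot,Z)\le2r_0\}\subset O$. Fix a smooth function $\vartheta$ with values in $[0,1]$, equal to $0$ on $O_{r_0}$ and to $1$ on $Q\setminus O_{2r_0}$. We also fix $\theta>0$ and a locally constant function $s:O\to\{-1,1\}$, and put
\begin{equation}\label{defE}
\rho=w^{1/4},\qquad E=\{X\in O:\xi\ge-\theta\sqrt w\}.
\end{equation}

\begin{lemma}\label{growth} There is $C_1\ge1$ such that $\rho(Y)\le C_1(\rho(X)+d(X,Y))$ for all $X,Y\in O_{r_0}$.
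\end{lemma}

\begin{proof} If not, there are $X_n=(x_n,t_n)\in O_{r_0}$ and $\delta_n>0$ such that the finite numbers
$$
M_n=\sup_{Y\in O}\frac{w(Y)}{w(X_n)+\delta_n+d(X_n,Y)^4}
$$
tend to infinity. Choose $Y_n$ at which the quotient is at least $M_n/2$, and denote its denominator there by $r_n^4$. Since $w$ is bounded, $r_n\to0$. Define
$$
w_n(x,t)=\frac{w(x_n+r_nx,t_n+r_n^2t)}{M_nr_n^4},\qquad h_n(x,t)=\frac{h(x_n+r_nx,t_n+r_n^2t)}{M_nr_n^2}
$$
for $t\le T_n:=(T-t_n)/r_n^2$, and continue $w_n$ constantly in time beyond $T_n$. Then
$$
0\le w_n\le1+d(0,\cdot)^4,\qquad w_n(0)\to0,\qquad\max_{\overline{Q_1(0)}}w_n\ge\tfrac12 .
$$
For $t<T_n$ the rescaled equation has right-hand side $h_n+O(M_n^{-1/2}\sqrt{w_n})$, and
\begin{equation}\label{hn}
0\le h_n(Y)\le C_0\big(h_n(X)+d(X,Y)^2/M_n\big).
\end{equation}
Testing with a fixed cut-off function bounds $h_n$ in $L^1$ on a cylinder in $\{t<0\}$. By \eqref{hn}, the $h_n$ are locally uniformly bounded.

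By (P2), along a subsequence $w_n\to w_\infty$ locally uniformly, $h_n\to h_\infty\ge0$ locally weakly$^*$, $x_n$ converges, and $T_n\to T_\infty\in[0,\infty]$. For $t<T_\infty$, the limit $w_\infty\ge0$ solves a parabolic equation with constant coefficients and right-hand side $h_\infty$. Since $w_\infty(0)=0$, the strong minimum principle gives $w_\infty=0$ for $t\le0$. Hence $h_\infty=0$ for $t<0$, and then everywhere by \eqref{hn}. Uniqueness of polynomially bounded solutions of the Cauchy problem gives $w_\infty\equiv0$. This contradicts the lower bound $1/2$.
\end{proof}

The next lemma shows that $w$ can be small at a point only if $E$ occupies a definite part of its recent past.

\begin{lemma}\label{resolvent} There is $C$ such that, for all $\lambda\ge1+2\|c\|_\infty$,
$$
s\,\lambda S_\lambda(s1_E)\ge C^{-1}\exp(-6\lambda\sqrt w/\theta)-C/\lambda\quad\text{on }O_{r_0}.
$$
\end{lemma}

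\begin{proof} The left-hand side $\zeta$ satisfies $|\zeta|\le2$ and $(P+\lambda)\zeta=\lambda1_E$ in $O$. For $\varepsilon>0$ put $\Psi=\exp(-6\lambda\sqrt{w+\varepsilon}/\theta)$. This is a convex decreasing function of $w$, and $h\ge0$. Therefore
$$
(P+\lambda)\Psi\le\lambda\Psi\Big(\frac{3\xi}{\theta\sqrt{w+\varepsilon}}+2\Big).
$$
The bracket is at most $C_2=2+3C_0/\theta$, and it is negative on $\{w\ge\varepsilon\}\setminus E$. Also $Z\subset E$ up to a null set. Consequently
$$
U=\Psi-C_2\zeta-C_2\lambda S_\lambda1_{\{0<w<\varepsilon\}}
$$
satisfies $(P+\lambda)U\le0$ and $U\le1+2C_2$ in $O$.

Let $C_3=1+2\|P\vartheta\|_{L^\infty(O)}$. The function $\bar U=(1+2C_2)(\vartheta+C_3/\lambda)$ is a supersolution of $P+\lambda$, and $(U-\bar U)^+$ has compact support in $O$. Testing with this positive part gives $U\le\bar U$, so $U\le C/\lambda$ on $O_{r_0}$. As $\varepsilon\to0$, the last term in $U$ tends to zero by (P1), and the assertion follows.
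\end{proof}

\subsection{A backward equation with a singular potential}

We keep the setting of the preceding subsection.

\begin{lemma}\label{backward} Let $\varphi\in S^*(L^1(Q))$, let $\ell\in W^{2,1}_\infty(O)$ vanish on $O\cap\{t=T\}$, and put $\sigma=s(\varphi-\ell)$. Let $e\in L^1(O)$ be nonnegative and locally bounded in $O\setminus Z$. Suppose that
\begin{align}
&C_0^{-1}e-C_0\le-\cH^*\sigma\le C_0(1+e)&&\text{in }O,\label{s1}\\
&|\sigma|\le C_0\rho^2(1+e),\qquad\rho^2e\le C_0(\rho^2+|\sigma|)&&\text{in }O,\label{s2}\\
&\sigma\ge-C_0\rho^2&&\text{in }E.\label{s3}
\end{align}
Then there are $p>1$ and $r_1>0$ such that $e\in L^p(O_{r_1})$ and $\sigma$ is H\"older continuous on $O_{r_1}$. The exponents, $r_1$ and the two norms depend on $(\varphi,e)$ only through $C_0$ and a bound for $\|e\|_{L^1(O)}$.
\end{lemma}

\begin{proof} For $t>T$ put $\sigma=e=0$ and $\rho(x,t)=\rho(x,T)$. Since the terminal values vanish, \eqref{s1}, \eqref{s2} and Lemma \ref{growth} hold on the open set $\{d(\cdot,Z)<r_0\}\subset\mathbb R^{N+1}$. All cylinders below are small, have centres near $Z$, and lie in this set. We abbreviate $Q_r=Q_r(X)$ and $M(r)=\sup_{Q_r}\sigma^+$.

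\step{1}{Three local estimates.} By \eqref{s1}, the approximations $\sigma_n=s(\varphi_n-\ell)$ from \eqref{approx} satisfy $\cH^*\sigma_n\le C$. By (P3) they are locally uniformly bounded above. Caccioppoli's inequality then shows that each $\max\{\sigma,-k\}$ is a weak solution of the same inequality. Letting $k\to\infty$, we see that (P4) applies to $M(r)-\sigma$ in $Q_r$, with $\Phi=C$, and that
\begin{equation}\label{e1}
M(r)\le C\big(\av{|\sigma|^{1/2}}{Q_{2r}}^2+r^2\big).
\end{equation}
If $M$ is a constant with $M\ge\sigma$ on $Q_r(Y)$, testing the first inequality of \eqref{s1} with a cut-off function gives
\begin{equation}\label{e2}
\av{e}{Q_{r/2}(Y)}\le C\big(1+r^{-2}\av{M-\sigma}{Q_r(Y)}\big).
\end{equation}
Finally, put $\varepsilon_0=1/(4C_1)$. If $0<r\le\varepsilon_0\rho(X)$, then $\rho$ is comparable to $\rho(X)$ on $Q_{2r}$ by Lemma \ref{growth}. There $\sigma$ is a bounded weak solution with $|\cH^*\sigma|\le C(1+r^{-2}|\sigma|)$, and (P3) yields
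\begin{equation}\label{e3}
\sup_{Q_r}|\sigma|\le C\big(\av{|\sigma|^{1/2}}{Q_{2r}}^2+r^2\big).
\end{equation}

\step{2}{Higher integrability.} We claim that
\begin{equation}\label{RH}
\av{1+e}{Q_{r/2}}\le CI,\qquad I:=\av{(1+e)^{1/2}}{Q_{8r}}^2 .
\end{equation}
If $r\le\varepsilon_0\rho(X)$, this follows from \eqref{e3} and \eqref{s2}. Otherwise $\rho\le Cr$ on $Q_{8r}$, so $\av{|\sigma|^{1/2}}{Q_{8r}}^2\le Cr^2I$. By \eqref{e1}, $M(4r)\le Cr^2I$. Hence the infimum of $U=M(4r)-\sigma$ over $Q_r(x,t-3r^2)$ is at most $Cr^2I$. Then (P4) gives $\av{U}{Q_r}\le Cr^2I$, and \eqref{e2} proves \eqref{RH}.

By Gehring's lemma for parabolic cylinders \cite[Proposition 1.3]{GS}, a function satisfying the reverse H\"older inequality \eqref{RH} on all cylinders in an open set lies locally in $L^p$ for some $p>1$, with a bound in terms of its $L^1$ norm. (The fixed ratio of the radii is immaterial, by a covering argument.) This proves the assertion on $e$.

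\step{3}{Decay of $\sigma^+$.} Let $r\ge\rho(X)$ and $U=M(4r)-\sigma$. Put $Y=(x,t+3r^2)$. Since $\rho\le Cr$ on $Q_{4r}$, we obtain from \eqref{s2}, \eqref{e2} and (P4) that
$$
M(4r)=\av{U+\sigma}{Q_{r/2}(Y)}\le C\big(r^2+\av{U}{Q_r(Y)}\big)\le C\Big(r^2+M(4r)-\sup_{Q_r}\sigma\Big).
$$
Taking $C>1$, we get $M(r)\le(1-1/C)M(4r)+r^2$. Iterating from a fixed radius, at which \eqref{e1} bounds $M$, we find $\beta\in(0,1)$ such that
\begin{equation}\label{decay}
M(r)\le Cr^\beta\quad\text{for small }r\ge\rho(X).
\end{equation}
We may take $\beta$ smaller than the exponent in (P2).

\step{4}{H\"older continuity.} Let $X\in O_{r_0}$ be near $Z$, with $r=\rho(X)>0$. Lemma \ref{resolvent}, with $s\equiv1$ and $\lambda=r^{-2}$, gives $\lambda S_\lambda1_E(X)\ge C^{-1}$. By (P1), the mass of the kernel of $\lambda S_\lambda$ outside
$$
\Pi=B_{Rr}(x)\times(t-R^2r^2,\,t-R^{-2}r^2)
$$
tends to zero as $R\to\infty$, uniformly in $X$. Thus $\Pi\cap E$ has positive measure for a fixed large $R$. By \eqref{s3} and \eqref{decay},
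$$
\inf_\Pi\,(M(2Rr)-\sigma)\le Cr^\beta .
$$
Put $\varepsilon=\min\{\varepsilon_0,1/(4R)\}$. Then (P4) gives $\av{|\sigma|}{Q_{2\varepsilon r}}\le Cr^\beta$, and \eqref{e3} gives $|\sigma|\le Cr^\beta$ on $Q_{\varepsilon r}$. Since $\sigma=0$ a.e. on $Z$, we have $|\sigma|\le C\rho^\beta$ near $Z$.

Moreover $|\cH^*\sigma|\le Cr^{\beta-2}$ on $Q_{\varepsilon r}$. The rescaled estimate (P2) now gives $|\sigma(X)-\sigma(Y)|\le Cd(X,Y)^\beta$ if $d(X,Y)\le\varepsilon\rho(X)/2$. For all other pairs, $\rho(X)+\rho(Y)\le Cd(X,Y)$ by Lemma \ref{growth}, and the same inequality follows from $|\sigma|\le C\rho^\beta$.
\end{proof}

\section{Regular multipliers and second-order necessary conditions}

A feasible pair $(\bar y,\bar u)$ is \emph{locally optimal} if it minimizes $J$ among the feasible pairs whose controls lie in some $L^\infty$-ball around $\bar u$. From now on $c=f'(\bar y)$. The symbols $g,g_u,L_y,\dots$ without arguments are evaluated along $(\bar y,\bar u)$. We write $g''(z,v)^2=g_{yy}z^2+2g_{yu}zv+g_{uu}v^2$, and likewise for $L$. Our remaining hypotheses are as follows.

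\medskip
\noindent$(H3)$ $L$ and $g$ are measurable in $X$ and of class $C^2$ in $(y,u)$. For $(y,u)$ in bounded sets, their first and second derivatives in $(y,u)$ are bounded and Lipschitz in $(y,u)$, uniformly in $X$. Also $L(\cdot,0,0)\in L^1(Q)$ and $g(\cdot,0,0)\in L^\infty(Q)$.

\medskip
\noindent$(H4)$ There is a compact, possibly empty, set $Z\subset\Omega\times(0,T]$ such that
$$
\inf_{Q\setminus O_r}\big(|g|+|g_u|+\max\{-g_{uu},0\}\big)>0\quad\text{for every }r>0.
$$

\noindent$(H5)$ If $Z\ne\emptyset$, then $Z$ has a relatively open neighbourhood $O$ in $\Omega\times(0,T]$ on which the $a_{ij}$ are Lipschitz. Moreover, there are $\psi\in W^{2,1}_\infty(O)$, $\eta\in L^\infty(O)$, a locally constant $s:O\to\{-1,1\}$ and $\gamma>0$ such that $Z=\{X\in O:\bar y(X)=\psi(X)\}$ and the following hold for a.a. $X,Y\in O$.
\begin{itemize}
\item[$(a)$] (Convex fold.) $g(X,\psi(X),\eta(X))=g_u(X,\psi(X),\eta(X))=0$, and
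$$
s(X)g_y(X,y,u)\ge\gamma,\qquad g_{uu}(X,y,u)\ge\gamma
$$
for all $y$ between $\psi(X)$ and $\bar y(X)$ and all $u$ between $\eta(X)$ and $\bar u(X)$.
\item[$(b)$] (Barrier condition.) The function $h=s(\psi_t+A\psi+f(\psi)-\eta)$ satisfies
$$
0\le h(Y)\le C\big(h(X)+d(X,Y)^2\big).
$$
\item[$(c)$] (Compatibility.) The function $\ell=L_u(\cdot,\psi,\eta)$ belongs to $W^{2,1}_\infty(O)$ and vanishes on $O\cap\{t=T\}$.
\end{itemize}

If $h\in W^{2,1}_\infty(O)$, then $(b)$ amounts to $h\ge0$ after shrinking $O$. Indeed, a second difference then gives $h(x+x',t)\le2h(x,t)+C|x'|^2$, and $h$ is Lipschitz in $t$.

\begin{example}\label{ex}{\rm
$(a)$ Hypotheses $(H4)$ and $(H5)$ hold with $Z=\emptyset$ under \eqref{reg}. They also hold with $Z=\emptyset$, at every feasible pair, for
$$
g=a(x,t)+y-u^2\ \ (a\in L^\infty(Q)),\qquad g=1-y^2-u^2,\qquad g=y^2-u^2 .
$$
For the last function the linearized constraint at $(\bar y,\bar u)=(0,0)$ is identically zero.

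$(b)$ Let $g=y^2+u^2-1$ and $L=L_0(x,t,y)+\nu u^2$. Suppose that the $a_{ij}$ are Lipschitz, $\|y_0\|_\infty<1$ and $f(-1)\le0\le f(1)$. Then $(H4)$ and $(H5)$ hold at every feasible pair. Indeed, $Z=\{|\bar y|=1\}$ is compact in $\Omega\times(0,T]$ by (P2) and the bound $|\bar y|\le\|y_0\|_\infty+Ct$. We have $|g|+|g_u|\ge1-\bar y^2$, and near $Z$ we take $s=\psi=\sgn\bar y$ and $\eta=\ell=0$.

Here $Z$ can have interior points. Let $A=-\Delta$, $f=0$, $y_0=0$, and let $Q$ contain a large cylinder. Take a smooth $\phi$ with values in $[0,1]$ and small derivatives, equal to $0$ on an open set and to $1$ near $\partial Q$. Then $\bar y=1-\phi^4$ is feasible, because $|\cH\bar y|\le\phi^2$. It is optimal for $L=(y-\bar y-1_Z)^2$, with multiplier $1_Z$.}
\end{example}

Let $\mathcal C_0$ be the set of pairs $(z,v)$ with $v\in L^\infty(Q)$ such that
\begin{itemize}
\item[$(c_1)$] $\int(L_yz+L_uv)\le0$;
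\item[$(c_2)$] $z=Sv$;
\item[$(c_3)$] $g_yz+g_uv\le-\nu g$ a.e. in $Q$, for some constant $\nu>0$.
\end{itemize}
The critical cone $\mathcal C_q$ is the closure of $\mathcal C_0$ in $L^q(Q)\times L^q(Q)$. The cone $\mathcal C_2$ contains the cone $\mathcal C_2^*$ used in \cite[Theorem 3.1]{KK}. We denote by $p'$ the exponent conjugate to $p$.

\begin{theorem}\label{main} Let $(\bar y,\bar u)$ be locally optimal for \eqref{P1}--\eqref{P4}, and let $(H1)$--$(H5)$ hold. Then there are $\beta\in(0,1)$ and $p\in(1,\infty]$, with $p=\infty$ if $Z=\emptyset$, and a nonempty bounded set $\Lambda\subset C^{0,\beta}(\overline Q)\times L^p(Q)$ with the following properties. For every $(\varphi,e)\in\Lambda$ we have $\varphi\in L^2(0,T;H^1_0(\Omega))$, $e\in L^\infty(Q\setminus O_r)$ for all $r>0$, and

\smallskip
\noindent$(i)$ (adjoint equation)
$$
-\varphi_t+A\varphi+f'(\bar y)\varphi=-L_y-eg_y,\qquad\varphi|_{\partial\Omega\times(0,T)}=0,\qquad\varphi(\cdot,T)=0;
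$$

\noindent$(ii)$ (stationarity) $L_u-\varphi+eg_u=0$ a.e. in $Q$;

\smallskip
\noindent$(iii)$ (complementarity) $e\ge0$ and $eg=0$ a.e. in $Q$.

\smallskip
\noindent In addition:

\smallskip
\noindent$(iv)$ (second-order condition) For every $(z,v)\in\mathcal C_{2p'}$ there is $(\varphi,e)\in\Lambda$ such that
\begin{equation}\label{SOC}
\int_Q\big(L''(z,v)^2+e\,g''(z,v)^2+\varphi f''(\bar y)z^2\big)\,dxdt\ge0 .
\end{equation}

\noindent$(v)$ (uniqueness) Suppose that, for some $C$,
\begin{equation}\label{uniq}
|g_y|+|g_u|>0\quad\text{and}\quad g_yg_u\ge-Cg_u^2\qquad\text{a.e. on }\{g=0,\ g_{uu}<0\}.
\end{equation}
Then only one pair $(\varphi,e)$ with $e\in L^1(Q)$ satisfies $(i)$--$(iii)$, and \eqref{SOC} holds for this pair on all of $\mathcal C_{2p'}$.
\end{theorem}

\begin{proof} The maps $j(u)=J(y_u,u)$ and $G(u)=g(\cdot,y_u,u)\in L^\infty(Q)$ are of class $C^2$ on $L^\infty(Q)$. Their derivatives are taken at $\bar u$, so
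$$
j'k=\int(L_ySk+L_uk),\qquad G'k=g_ySk+g_uk .
$$
If $Z=\emptyset$, we put $O=E=\emptyset$, skip Step 1, and omit all terms supported in $O$.

\step{1}{The constraint near $Z$.} On $O$ define
$$
w=s(\psi-\bar y),\qquad\xi=s\big(\bar u-\eta+f(\psi)-f(\bar y)\big),\qquad F=-s(L_y+P^*\ell).
$$
By $(H5)(a)$, for some $\tilde y$ between $\psi$ and $\bar y$,
$$
0\ge g=g(\cdot,\psi,\bar u)-sg_y(\cdot,\tilde y,\bar u)\,w\ge\tfrac\gamma2(\bar u-\eta)^2-sg_y(\cdot,\tilde y,\bar u)\,w .
$$
Hence $w\ge0$ and $|\bar u-\eta|+|\xi|\le C\sqrt w$. The state equation gives $\cH w=h-\xi$. Together with (P2), this places us in the setting of \eqref{weq}.

Expanding the identities $g_u(\cdot,\psi,\eta)=0$ and $g(\cdot,\psi,\eta)=0$ around $(\bar y,\bar u)$, we obtain
\begin{equation}\label{taylor}
sg_u=g_{uu}\xi+O(w),\qquad g=\tfrac12g_{uu}\xi^2-sg_yw+O(w^{3/2}).
\end{equation}
Fix $\theta>0$ with $2\|g_{uu}\|_\infty\theta^2\le\gamma$. We shrink $O$ so that $w$ is small on it; the smallness needed here and in Step 6 depends only on the data. We then choose $r_0$, $\vartheta$ and $E$ as in Section 2.2. Where $|\xi|\le\theta\sqrt w$, \eqref{taylor} gives $g\le-\gamma w/2$. Elsewhere $sg_u$ has the sign of $\xi$ and $|g_u|\ge\gamma\theta\sqrt w/2$. Consequently
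\begin{align}
&|g_u|+|L_u-\ell|\le C\sqrt w,\qquad\sqrt w\le C\big(|g_u|+\sqrt{|g|}\big)&&\text{on }O,\label{f1}\\
&-sg_u\le C\sqrt{|g|}&&\text{on }E.\label{f2}
\end{align}
Lemma \ref{growth} gives
\begin{equation}\label{f3}
\sqrt w\le C\,d(\cdot,Z)^2\quad\text{on }O_{r_0}.
\end{equation}

\step{2}{An exact penalty at the concave folds.} Let $2\gamma_0>0$ be a lower bound on $Q\setminus O$ for the expression in $(H4)$. Choose $\varepsilon\in(0,1)$ such that $\bar u$ is optimal in the closed ball of radius $\varepsilon$, and such that $|g_{uu}(X,y,u)-g_{uu}|\le\gamma_0/2$ on the box $|y-\bar y|,|u-\bar u|\le\varepsilon$. Put
$$
D=\{X\in Q\setminus O:\ |g|+|g_u|\le\gamma_0\varepsilon/8\}.
$$
Since $g_{uu}>0$ on $O$, hypothesis $(H4)$ yields
\begin{equation}\label{away}
\inf_{Q\setminus(D\cup O_r)}(|g|+|g_u|)>0\quad\text{for every }r>0.
\end{equation}
For $X\in D$ we have $g_{uu}(X,y,u)\le-\gamma_0/2$ on the box, and so $g(X,\bar y,\bar u\pm\varepsilon)\le-\gamma_0\varepsilon^2/8$. Fix $\kappa>0$ such that $L+\kappa g$ is concave in $u$ on the box for $X\in D$. We claim that, for $u$ close to $\bar u$ in $L^\infty(Q)$,
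\begin{equation}\label{penalty}
\sup_{Q\setminus D}G(u)<0\quad\Longrightarrow\quad j(u)+\kappa\int_DG(u)^+\ge j(\bar u).
\end{equation}

Put $y=y_u$. For such $u$ and all small $\delta>0$, we have $G(u)\le-\delta$ outside $D$ and $g(\cdot,y,\bar u\pm\varepsilon)<-\delta$ on $D$. Let $B=\{X\in D:G(u)>-\delta\}$. By concavity, on $B$ there are unique, and hence measurable, values
$$
\bar u-\varepsilon<u_-<u<u_+<\bar u+\varepsilon\quad\text{with}\quad g(\cdot,y,u_\pm)=-\delta .
$$
Write $u=au_++(1-a)u_-$ on $B$. The concavity of $L+\kappa g$ gives
\begin{equation}\label{chord}
aL(\cdot,y,u_+)+(1-a)L(\cdot,y,u_-)\le L(\cdot,y,u)+\kappa(G(u)+\delta).
\end{equation}
Choose measurable sets $B_n\subset B$ with $1_{B_n}\to a$ weakly$^*$ in $L^\infty(B)$. Let $u_n$ equal $u_+$ on $B_n$, $u_-$ on $B\setminus B_n$, and $u$ elsewhere. Then $u_n\to u$ weakly$^*$, $\|u_n-\bar u\|_\infty\le\varepsilon$, and $g(\cdot,y,u_n)\le-\delta$. By \eqref{weakcont}, $u_n$ is feasible for large $n$. Using \eqref{weakcont} again, and then \eqref{chord}, we get
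$$
j(\bar u)\le\lim_nj(u_n)\le j(u)+\kappa\int_D(G(u)+\delta)^+ .
$$
Letting $\delta\to0$ proves \eqref{penalty}.

\step{3}{An inward direction.} We construct $\hat k\in L^\infty(Q)$ and $\hat\mu\ge0$ with
\begin{equation}\label{slater}
G'\hat k+\hat\mu g\le-\tfrac12\quad\text{on }Q\setminus D .
\end{equation}
For large constants $M$ and $\lambda$, put
$$
\hat k=-\lambda\exp(\lambda t)\,(Ms1_E+\sgn g_u),\qquad\varrho=|g_u|+\sqrt{|g|},\qquad a=2\|g_y\|_\infty .
$$
By (P1) and \eqref{f2},
$$
\exp(-\lambda t)\,G'\hat k\le\big[a-Mg_y\lambda S_\lambda(s1_E)-\lambda\varrho\big]+(CM+1)\lambda\sqrt{|g|}.
$$
On $O_{r_0}$, Lemma \ref{resolvent} and \eqref{f1} bound the bracket by
$$
a-C^{-1}\big(M\exp(-6\lambda\sqrt w/\theta)+\lambda\sqrt w\big)+CM/\lambda .
$$
Choose $M$ so that $C^{-1}(M\exp(-6r/\theta)+r)\ge a+2$ for all $r\ge0$. The bracket is then at most $-1$ on $O_{r_0}$ for large $\lambda$. On $Q\setminus(D\cup O_{r_0})$ it is at most $(M+1)a-\lambda\varrho$, which is at most $-1$ for large $\lambda$ by \eqref{away}. Fix such a $\lambda$. Young's inequality gives $\exp(-\lambda t)G'\hat k\le-\frac12+C|g|$ on $Q\setminus D$, and \eqref{slater} follows.

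\step{4}{A primal second-order inequality.} Fix $(z,v)\in\mathcal C_0$, possibly $(0,0)$, and put
$$
z_2=-S(f''(\bar y)z^2),\qquad b=\tfrac12g''(z,v)^2,\qquad K=\{X\in Z:z(X)=0\}.
$$
Then $G''v^2=2b+g_yz_2$ and $j''v^2=\int(L''(z,v)^2+L_yz_2)$. Choose $R>0$ with $|b|\le Rsg_y$ on $O$. For $0<r\le r_0$, let $b_r$ equal $Rsg_y$ on $O_r$ and $b$ elsewhere. For $k,\pi\in L^\infty(Q)$ with $\pi\ge0$, and a number $\mu\ge0$, define
\begin{align*}
\mathcal J&=j'k+\tfrac12j''v^2+\kappa\int_D\pi-R\int_KF,\\
\mathcal G&=G'k+\tfrac12g_yz_2+b_r+\mu g-\pi1_D .
\end{align*}
We claim that
\begin{equation}\label{primal}
\mathcal G\le-\varepsilon_1\ \text{ a.e. in $Q$, for some }\varepsilon_1>0\quad\Longrightarrow\quad\mathcal J\ge0 .
\end{equation}

To prove this we first cut off the direction near $K$. By (P2), $z\in W^{2,1}_{q,\rm loc}(O)$ with $q>N+2$. Hence $z_t$, $\nabla z$, $\nabla^2z$ and $v$ vanish a.e. on $K$. At a.e. $X\in K$, the parabolic Poincar\'e--Morrey inequality and Lebesgue's differentiation theorem give
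$$
\sup_{Q_\delta(X)}\big(\delta^{-2}|z|+\delta^{-1}|\nabla z|\big)\le C\av{|z_t|^q+|\nabla^2z|^q}{Q_\delta(X)}^{1/q}\to0\quad(\delta\to0).
$$
By Egorov's theorem, the convergence is uniform on a compact set $K'\subset K\cap\{t<T\}$, with $|K\setminus K'|$ as small as we please. Write $d'=d(\cdot,K')$. Mollifying the indicator of $\{d'<2\delta\}$, we obtain smooth functions $0\le\chi_\delta\le1$ with
\begin{equation}\label{cut}
\chi_\delta=1\text{ if }d'\le\delta,\qquad\chi_\delta=0\text{ if }d'\ge3\delta,\qquad\delta|\nabla\chi_\delta|+\delta^2|\cH\chi_\delta|\le C .
\end{equation}
(If $K'=\emptyset$, then $\chi_\delta=0$ and the supremum below is read as $0$.) Put
$$
\omega=\delta+\int\chi_\delta|v|+\sup_{\{d'\le3\delta\}}\big(\delta^{-2}|z|+\delta^{-1}|\nabla z|\big),\qquad\tau=\delta^2\sqrt\omega .
$$
As $\delta\to0$ we have $\omega\to0$, $\tau=o(\delta^2)$ and $\delta^2\omega=o(\tau)$. The product rule gives
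\begin{equation}\label{comm}
|P(\chi_\delta z)-\chi_\delta v|\le C\omega\,1_{\{d'\le3\delta\}} .
\end{equation}
Next let $\Theta_\delta=n^{-1}\sum_{i=1}^n\chi_{\delta/4^i}$. Then $0\le\Theta_\delta\le\chi_\delta$, and the derivatives of the summands have disjoint supports. By \eqref{f1} and \eqref{f3}, $|g_u|+|L_u-\ell|\le C(d')^2$ near $K'$. Therefore
\begin{equation}\label{logcut}
(|g_u|+|L_u-\ell|)\,|P\Theta_\delta|\le C(n^{-1}+\delta^2)\,1_{\{0<d'<\delta\}},
\end{equation}
with $C$ independent of $n$. Fix $n$ with $RC/n\le\varepsilon_1/2$. Then $\|P\Theta_\delta\|_\infty=O(\delta^{-2})$. Define
$$
z_\delta=(1-\chi_\delta)z+\tau Rs\Theta_\delta,\qquad v_\delta=Pz_\delta,\qquad u_\delta=\bar u+\tau v_\delta+\tau^2k .
$$
We have $z_\delta=Sv_\delta$ and $z_\delta\to z$ uniformly. Also $(z_\delta,v_\delta)-(1-\chi_\delta)(z,v)\to0$ uniformly, and $v_\delta\to v$ in $L^2(Q)$. It follows that
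\begin{equation}\label{second}
j''v_\delta^2\to j''v^2,\qquad\tfrac12G''v_\delta^2=\tfrac12g_yz_2+(1-\chi_\delta)^2b+o(1),
\end{equation}
where, as below, remainders are uniform in $Q$.

For $\phi\in W^{2,1}_q$ with compact support in $O$, integration by parts and $(H5)(c)$ give
$$
\int(L_y\phi+L_uP\phi)=-\int sF\phi+\int(L_u-\ell)P\phi .
$$
We apply this to $\phi=z_\delta-z$. Using $(c_1)$, \eqref{comm}, \eqref{logcut} and the definition of $\omega$, we find
\begin{equation}\label{firstj}
j'v_\delta\le-\tau R\int_{K'}F+o(\tau).
\end{equation}
In the same way, $(c_3)$, \eqref{comm} and \eqref{logcut} give
\begin{equation}\label{firstG}
G'v_\delta\le-\nu g+\tau\big(Rsg_y\chi_\delta+\varepsilon_1/2\big)+o(\tau).
\end{equation}
For small $\delta$ we have $(1-\tau\nu)g\le\tau^2\mu g$. Also $\chi_\delta$ is supported in $O_r$, so $Rsg_y\chi_\delta+(1-\chi_\delta)^2b\le b_r$. Since $v_\delta$ is bounded in $L^\infty(Q)$, Taylor's formula with \eqref{second} and \eqref{firstG} yields
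$$
G(u_\delta)\le\tau^2\big(\mathcal G+\pi1_D+\varepsilon_1/2+o(1)\big)\le\tau^2\big(\pi1_D-\varepsilon_1/4\big).
$$
Thus \eqref{penalty} applies to $u_\delta$. Divide it by $\tau^2$ and use \eqref{second} and \eqref{firstj}. As $\delta\to0$ we obtain $\mathcal J\ge0$ with $K'$ in place of $K$. Letting $|K\setminus K'|\to0$ proves \eqref{primal}.

\step{5}{Separation and an integrable multiplier.} Consider the pairs in $\mathbb R\times L^\infty(Q)$ that dominate $(\mathcal J,\mathcal G)$ for some choice of $k,\pi,\mu,r$. They form a convex set, because $b_r$ is monotone in $r$. By \eqref{primal}, this set misses the interior of the nonpositive cone. Hence there are $\lambda_0\ge0$ and a nonnegative $m\in L^\infty(Q)^*$, not both zero, such that
\begin{equation}\label{sep}
\lambda_0\mathcal J+m(\mathcal G)\ge0\quad\text{for all }k,\pi,\mu,r .
\end{equation}
Varying $k$, $\mu$ and $\pi$, we get
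$$
\lambda_0j'k+m(G'k)=0,\qquad m(g)=0,\qquad m(\pi1_D)\le\lambda_0\kappa\int_D\pi .
$$
If $\lambda_0=0$, then $m(1_D)=0$, and \eqref{slater} gives $m(1_{Q\setminus D})=0$, which is impossible. So we may take $\lambda_0=1$.

By (P1), $S$ maps $L^q(Q)$ into $L^\infty(Q)$ for large $q$. Hence there is $\varphi\in L^1(Q)$ with
\begin{equation}\label{defphi}
\int\varphi k=-\int L_ySk-m(g_ySk),\qquad m(g_uk)=\int(\varphi-L_u)k
\end{equation}
for all $k\in L^\infty(Q)$. On $D$, the functional $m$ has a density between $0$ and $\kappa$. It vanishes on every set where $|g|$ is bounded away from zero. By \eqref{defphi}, it has an integrable density on every set where $|g_u|$ is bounded away from zero. In view of \eqref{away}, it therefore has a density $e\ge0$ on each $Q\setminus O_r$, with $eg=0$ and $\int_{Q\setminus Z}e\le m(1)$.

The remainder $m_1(k)=m(k)-\int_{Q\setminus Z}ek$ is nonnegative and vanishes outside every $O_r$. By \eqref{f1}, $m_1(g_uk)=0$. Thus $\varphi-L_u$ equals $eg_u$ on $Q\setminus Z$ and $0$ on $Z$. For $\sigma=s(\varphi-\ell)$, \eqref{f1} and \eqref{f3} now give
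\begin{equation}\label{sig}
\sigma=0\ \text{ on }Z,\qquad|\sigma|\le C\,d(\cdot,Z)^2(1+e)\ \text{ on }O_{r_0}\setminus Z .
\end{equation}
Let $\phi\in C^\infty(\overline Q)$, and let $\chi_\delta$ be as in \eqref{cut}, now with $Z$ in place of $K'$. Taking $k=P(s\phi\chi_\delta)$ in the first identity of \eqref{defphi}, we get
$$
\int\sigma P(\phi\chi_\delta)+m(sg_y\phi\chi_\delta)=\int F\phi\chi_\delta .
$$
By \eqref{sig}, the first term is bounded in absolute value by $C\int_{O_{3\delta}\setminus Z}(1+e)$, which tends to zero. Therefore
\begin{equation}\label{m1}
m_1(sg_y\phi)=\int_ZF\phi ,
\end{equation}
and this extends to all $\phi\in C(\overline Q)$. In particular $F\ge0$ a.e. on $Z$. Define $e=F/(sg_y)$ on $Z$. Then $m(g_y\phi)=\int eg_y\phi$ for continuous $\phi$. Since $Sk$ is continuous, \eqref{defphi} says that $\varphi=-S^*(L_y+eg_y)$. As $g=g_u=0$ on $Z$, the pair $(\varphi,e)$ satisfies $(i)$--$(iii)$.

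We now verify \eqref{SOC} for this pair. From $(i)$ and $(ii)$,
\begin{equation}\label{dual}
j'k=-\int e\,G'k\quad\text{for all }k\in L^\infty(Q).
\end{equation}
By $(c_3)$ and $(iii)$, $eG'v\le0$. Hence $(c_1)$ and \eqref{dual} force $eG'v=0$. On $Z$ this means $ez=0$. So $e=F=0$ a.e. on $Z\setminus K$, while $b=0$ a.e. on $K$. Together with \eqref{m1}, this gives
$$
m(b_r)-R\int_KF=\int_{Q\setminus Z}eb_r\ \longrightarrow\ \int eb\qquad(r\to0).
$$
Also $\int L_yz_2+m(g_yz_2)=\int\varphi f''(\bar y)z^2$ by \eqref{defphi}. Taking $k=\pi=0$ and $\mu=0$ in \eqref{sep} and letting $r\to0$, we obtain \eqref{SOC}.

\step{6}{Regularity of the multipliers and proof of $(iv)$.} Let $\Lambda$ be the set of all $(\varphi,e)$ with $e\in L^1(Q)$ that satisfy $(i)$--$(iii)$ and $e\le\kappa$ on $D$. By Step 5, $\Lambda$ is nonempty and $(iv)$ holds on $\mathcal C_0$. By \eqref{dual} with $k=\hat k$ and by \eqref{slater}, $\|e\|_1$ is bounded on $\Lambda$.

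On $Q\setminus O_r$ we have $e\le C_r(1+|\varphi|)$, by $(ii)$, $(iii)$ and \eqref{away}. Lemma \ref{L1}$(b)$ therefore bounds $e$ in $L^\infty$, and $\varphi$ in a H\"older norm, on each $Q\setminus O_r$. If $Z=\emptyset$, this gives $p=\infty$.

If $Z\ne\emptyset$, then on $O$
$$
\sigma=s(L_u-\ell)+e\,sg_u,\qquad-\cH^*\sigma=sg_ye-F+c\sigma .
$$
Since $g=0$ where $e>0$, \eqref{f1} and \eqref{f2} give \eqref{s2} and \eqref{s3}. Since $w$ is small, $|c\sigma|\le\frac\gamma2(1+e)$, and \eqref{s1} follows. By Lemma \ref{backward}, $\Lambda$ is bounded in $C^{0,\beta}(\overline Q)\times L^p(Q)$ for some $\beta>0$ and $p>1$. In both cases Lemma \ref{L1}$(a)$ gives $\varphi\in L^2(0,T;H^1_0(\Omega))$.

Let $(z_n,v_n)\in\mathcal C_0$ tend to $(z,v)$ in $L^{2p'}(Q)^2$, and let $(\varphi_n,e_n)\in\Lambda$ be corresponding multipliers. Along a subsequence, $\varphi_n\to\varphi$ uniformly and $e_n\to e$ weakly$^*$ in $L^p(Q)$, and the limit belongs to $\Lambda$. The quadratic expressions in $(z_n,v_n)$ converge in $L^{p'}(Q)$. Hence \eqref{SOC} passes to the limit, which proves $(iv)$.

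\step{7}{Uniqueness.} Let $(\phi,\hat e)$ be the difference of two pairs satisfying $(i)$--$(iii)$ with integrable second components. Then
$$
\phi=-S^*(\hat eg_y),\qquad\phi=\hat eg_u,\qquad\hat eg=0 .
$$
On $B=\{\phi\ne0\}$ we have $g=0$ and $g_u\ne0$, so $B\cap Z$ is a null set. Put $V=g_y/g_u$ on $B$. Then $V\phi=\hat eg_y$ is integrable on $B$. By \eqref{uniq} and $(H4)$, $V\ge-C$ on $B\setminus O_{r_0}$. On $B\cap O_{r_0}$, \eqref{taylor} gives $g_yw=\frac12\xi g_u+O(w^{3/2})$. Hence, by \eqref{f1},
\begin{equation}\label{V}
V=\frac{\xi}{2w}+O(1)\quad\text{on }B\cap O_{r_0}.
\end{equation}
For $0\le\delta\le1$ let $W_\delta=(1-\vartheta)\sqrt{w+\delta}+\vartheta$, with $W_\delta=1$ if $Z=\emptyset$. Outside $O_{r_0}$ we have $C^{-1}\le W_\delta\le C$ and $|\cH W_\delta|\le C$, uniformly in $\delta$. On $O_{r_0}$, concavity of the square root and $h\ge0$ give $\cH W_\delta\ge-\xi/(2\sqrt{w+\delta})$ for $\delta>0$. Lemma \ref{L1}$(c)$, with the weight $\exp(\lambda t)W_\delta$, yields
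$$
\int_B\exp(\lambda t)\,|\phi|\,\big(\cH W_\delta+(\lambda+c+V)W_\delta\big)\le0 .
$$
Insert the lower bounds for $\cH W_\delta$ and let $\delta\to0$, using dominated convergence. By \eqref{V}, the two terms containing $\xi$ cancel, and we obtain
$$
(\lambda-C)\int_B\exp(\lambda t)\,|\phi|\,W_0\le0
$$
with $C$ independent of $\lambda$. Since $W_0>0$ a.e. on $B$, it follows that $\phi=0$. Then $\hat eg=\hat eg_u=\hat eg_y=0$. By $(H4)$, $(H5)(a)$ and \eqref{uniq}, the functions $g,g_u,g_y$ vanish together only on a null set. Thus $\hat e=0$.
\end{proof}

\begin{remark}{\rm Under \eqref{reg} we can take $Z=\emptyset$, and \eqref{uniq} holds. Theorem \ref{main} then gives a single bounded multiplier satisfying \eqref{SOC} on $\mathcal C_2$, as in \cite[Theorem 3.1]{KK}. Second derivatives of $\varphi$ require smoother data than $(H1)$. If $\partial\Omega$ is of class $C^2$ and the $a_{ij}$ are Lipschitz, then maximal regularity gives $\varphi\in W^{2,1}_q(Q)$ for every finite $q\in(1,p]$, with or without \eqref{reg}. Condition \eqref{uniq} also holds whenever $g$ is convex in $u$.}
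\end{remark}

\section{H\"older continuity of optimal solutions and limits of the regularity}

In \cite[Theorem 4.1]{KK}, which builds on \cite{RT}, the optimal control is shown to be H\"older continuous when $L_{uu}$ and $g_u$ have positive lower bounds. The following counterpart covers constraints such as the disc of Example \ref{ex}$(b)$.

\begin{theorem}\label{holder} Let the hypotheses of Theorem \ref{main} hold. Assume that $y_0$ is H\"older continuous on $\overline\Omega$ and vanishes on $\partial\Omega$. Assume also that $L,L_u,g,g_u$ are Lipschitz in $(x,t,y,u)$ on bounded sets, and that $L_{uu}\ge\gamma_1$ and $g_{uu}\ge\gamma_1$ on $Q\times\mathbb R^2$ for some $\gamma_1>0$. Then the multiplier $(\varphi,e)$ is unique, and $\bar y$, $\bar u$, $\varphi$ and $eg_u$ are H\"older continuous on $\overline Q$. Moreover, $e$ is H\"older continuous on $Q\setminus O_r$ for every $r>0$.
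\end{theorem}

\begin{proof} Uniqueness follows from Theorem \ref{main}$(v)$. By that theorem and (P2), $\varphi,\bar y\in C^{0,\beta}(\overline Q)$ for some $\beta\in(0,1)$. Put
$$
H_X(u)=L(X,\bar y(X),u)-\varphi(X)u,\qquad g_X(u)=g(X,\bar y(X),u).
$$
For a.a. $X$, the function $H_X+e(X)g_X$ is stationary at $\bar u(X)$, and its second derivative is at least $\gamma_1(1+e(X))$. By $(iii)$, for a.a. $X,Y$,
$$
\tfrac{\gamma_1}2(1+e(X))\,|\bar u(Y)-\bar u(X)|^2\le H_X(\bar u(Y))-H_X(\bar u(X))+e(X)g_X(\bar u(Y)).
$$
On bounded sets $|H_X-H_Y|+|g_X-g_Y|\le C|X-Y|^\beta$, and $g_Y(\bar u(Y))\le0$. Adding the same inequality with $X$ and $Y$ interchanged, we get
$$
(2+e(X)+e(Y))\,|\bar u(Y)-\bar u(X)|^2\le C\,(2+e(X)+e(Y))\,|X-Y|^\beta .
$$
Hence $\bar u\in C^{0,\beta/2}(\overline Q)$. The other assertions follow from $(H4)$ and the identities $eg_u=\varphi-L_u$ and $e(g^2+g_u^2)=(\varphi-L_u)g_u$.
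\end{proof}

In the last two examples $\Omega=B_2(0)$, $T=2$, $A=-\Delta$, $f=0$ and $y_0=0$. The first shows that neither the barrier condition nor the strictness of the concavity can be omitted from Theorem \ref{main}.

\begin{example}{\rm Let $b\ge0$ be smooth on $\overline Q$, with zero set $B=\overline{B_1(0)}\times[\frac12,\frac32]$. Let $\chi$ be smooth and supported in $B$, with $0\le\chi\le1$ and $\chi(0,1)=1$, and independent of $x_1$ near $x_1=0$. For small $\varepsilon>0$ and much smaller $\delta>0$, put
$$
\psi=\varepsilon(x_1^2+b),\qquad\bar y=-\delta|x_1|^3\chi,\qquad\bar u=\cH\bar y .
$$
Then $|\bar u|\le C\delta|x_1|$ and $\cH^*\bar u=-a-\mu$, where $a\in L^\infty(Q)$ and $\mu$ is the measure with density $12\delta\chi$ on $\{x_1=0\}$. Take $L=\frac12u^2+ay$. For $z=Sv$ we have
\begin{equation}\label{exJ}
j(\bar u+v)-j(\bar u)=\tfrac12\|v\|_2^2-\int z\,d\mu .
\end{equation}
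For both constraints below, $g\le-\psi/2$ along $(\bar y,\bar u)$, so the active set is null. An integrable multiplier would therefore be zero. Then $(ii)$ would give $\varphi=\bar u$, and $(i)$ would give $\mu=0$. Thus there is no integrable multiplier, and it remains to check optimality.

$(a)$ Let $g=y-\psi+u^2$. Feasibility implies $z\le0$ on the support of $\mu$, so $\bar u$ is optimal by \eqref{exJ}. With $Z=B\cap\{x_1=0\}$, $s=1$ and $\eta=\ell=0$, all hypotheses hold except $(H5)(b)$. Here $h=\cH\psi$ is smooth and of size $O(\varepsilon)$, but it equals $-2\varepsilon$ on $Z$.

$(b)$ Let $g=y-\psi-u^4$, which is concave in $u$. Let $\bar u+v$ be feasible, with $\|z\|_\infty<1$. On a line parallel to the $x_1$-axis through a point of $B\cap\{x_1=0\}$, we have $b\le Cx_1^2$, and so $z\le x_1^2/4+8v^4$. Let $\tau$ be the value of $z$ at $x_1=0$, and let $I=\int(v^2+z_{x_1x_1}^2)\,dx_1$ along the line. We claim that $\tau\le6I$ on almost every such line. We may assume $\tau>0$ and $I\le\tau/2$. For $0<x_1<\sqrt\tau$,
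$$
z(x_1)+z(-x_1)\ge2\tau-x_1^{3/2}\sqrt I\ge\tau .
$$
Hence $z\ge\tau/2$, and therefore $8v^4\ge\tau/4$, on a subset of $(-\sqrt\tau,\sqrt\tau)$ of length at least $\sqrt\tau$. This gives $I\ge\tau/\sqrt{32}$ and proves the claim. By maximal $L^2$-regularity, $\int z\,d\mu\le C\delta\|v\|_2^2$. So \eqref{exJ} shows that $\bar u$ is locally optimal for small $\delta$.}
\end{example}

The second example shows that, when $Z\ne\emptyset$, the exponents $p$ and $\beta$ in Theorem \ref{main} cannot be chosen independently of the data.

\begin{example}\label{exp}{\rm Fix $\alpha\in(0,1)$. For small $\varepsilon>0$ put
$$
\xi=\frac{(t-1)_+}{2\alpha}+\varepsilon\big((|x|^2-1)_+^2+(1-t)_+^2\big),\qquad g=y+2\xi u+u^2 .
$$
Take $0\le\chi\in C_c^\infty(B_1(0)\times(0,2))$ with $\chi(0,1)>0$, and let
$$
L=\tfrac12u^2-(t-1)_+^\alpha(\cH^*\chi)\,y,\qquad(\bar y,\bar u)=(0,0).
$$
Here $s=1$, $\psi=\xi^2$, $\eta=\ell=-\xi$ and $Z=\overline{B_1(0)}\times\{1\}$. The function $h=\xi(1+2\cH\xi)-2|\nabla\xi|^2$ lies between $\xi/2$ and $C\xi$, and $\xi(Y)\le C(\xi(X)+d(X,Y)^2)$. Thus $(H1)$--$(H5)$ hold. A direct computation shows that
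$$
\varphi=(t-1)_+^\alpha\chi,\qquad e=\alpha(t-1)^{\alpha-1}\chi\,1_{\{t>1\}}
$$
satisfy $(i)$--$(iii)$. The problem is convex, so $(0,0)$ is optimal, and by $(v)$ there is no other integrable multiplier. But $e\notin L^{1/(1-\alpha)}(Q)$, and $\varphi\notin C^{0,\beta}(\overline Q)$ for $\beta>\alpha$.}
\end{example}

\begin{remark}{\rm In \cite[Theorem 4.1]{KK} the multiplier $e$ is H\"older continuous on all of $\overline Q$. Theorem \ref{holder} gives this for $eg_u$, and for $e$ only away from $Z$. Example \ref{exp} shows that under $(H1)$--$(H5)$ the multiplier can be unbounded near $Z$. The data of that example are not smooth in time. We do not know whether $e$ must be bounded near $Z$ when $(H1)$--$(H5)$ hold and all data are smooth.}
\end{remark}

\end{document}
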